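# Correlated Auxiliary Feedback in Contextual Bandits: A Phase Transition at Five Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits in which each reward comes with $q$ Gaussian auxiliary signals. Verma et al. (2023) assume that the multiple correlation coefficient $\rho$ between the reward and the signals is the same for all actions, and they obtain a regret reduction by the factor $(1-\rho^2)^{1/2}$. Their analysis also needs the *direction* of the correlation to be the same for all actions. We determine the minimax regret without this second requirement. For long horizons, the best possible factor is of order $(1-\rho^2)^{(5-q)/8}$ when $q\le4$, logarithmic when $q=5$, and constant when $q\ge6$. Under perfect correlation, the regret after $T$ rounds is polylogarithmic for $q\le3$, and of order $T^{1/3}$, $\sqrt{T/\log T}$ and $\sqrt T$ for $q=4$, $q=5$ and $q\ge6$. The lower bounds persist when the directions lie in an arbitrarily small known open set. The matching upper bounds use a new nonlinear hybrid reward that is exactly unbiased for every direction.

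## 1 Introduction

A bandit learner often sees more than the reward. A delivery platform that collects a rating may also record the delay, the food temperature and the condition of the package. Verma et al. (2023) call such observations *auxiliary feedback*. They subtract a linear combination of the centered signals from the reward. With the best coefficients, this *hybrid reward* has $1-\rho^2$ times the original variance, and their regret bounds shrink by the factor $(1-\rho^2)^{1/2}$.

Their problem setting asks that $\rho$ be common to all actions. Their proofs treat the centered observations as identically distributed, so that one coefficient vector serves every action. The second condition is stronger. One customer may react mainly to delay and another mainly to temperature, although the signals explain both ratings equally well. If contexts rarely repeat, these individual coefficients cannot be learned. This leads to the question we study:

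***How much regret reduction does a common correlation coefficient guarantee by itself?***

We answer it for linear contextual bandits with known auxiliary feedback functions. The answer depends sharply on the number $q$ of signals.

**Table 1.** Minimax regret in dimension $d$, for $T\ge d^2$ and a fixed number $2\le K\le2^d$ of actions. The rates hold up to constants that depend only on $K$. For $q\le3$, the upper bound has an additional term $O(d\log^2(2T))$.

| $q$ | Minimax regret | Case $\rho=1$ |
|---|---|---|
| $1$ | $(1-\rho^2)^{1/2}\sqrt{dT}$ | $O(d\log^2(2T))$ |
| $2$ | $(1-\rho^2)^{3/8}\sqrt{dT}$ | $O(d\log^2(2T))$ |
| $3$ | $(1-\rho^2)^{1/4}\sqrt{dT}$ | $O(d\log^2(2T))$ |
| $4$ | $(1-\rho^2)^{1/8}\sqrt{dT}+d^{2/3}T^{1/3}$ | $d^{2/3}T^{1/3}$ |
| $5$ | $\sqrt{dT\big/\log\big(e^2/\max\{\sqrt{1-\rho^2},\,d/T\}\big)}$ | $\sqrt{dT/\log(2T)}$ |
| $\ge6$ | $\sqrt{dT}$ | $\sqrt{dT}$ |

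The factor $(1-\rho^2)^{1/2}$ therefore survives only for a single signal. With six or more signals, even perfect correlation saves at most a constant factor.

We first bound the variance of every unbiased hybrid reward and the regret of every policy from below (Theorems 1 and 2). We then construct the *radial hybrid reward*, which uses only the length of the signal vector (Theorem 3), and build an algorithm from it that attains the rates in Table 1 (Theorem 4). The main terms of the two bounds have no logarithmic gap, which is what separates $q=5$ from $q\ge6$.

### 1.1 Related work

**Auxiliary Feedback:** Control variates (Nelson, 1990) were used in finite-armed bandits by Verma and Hanawal (2021). Later work allows missing signals (Verma et al., 2026) or signal means estimated offline (Ji et al., 2025). These papers learn one coefficient per arm from repeated pulls. Verma et al. (2023) and, for Gaussian process bandits, Huang et al. (2026) learn one coefficient shared by all actions. The latter explicitly assume a fixed covariance matrix. We know of no earlier minimax result for directions that vary freely with the context.

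**Incidental Parameters and Non-regular Estimation:** The directions are incidental parameters in the sense of Neyman and Scott (1948). Removing such parameters by rotation invariance is an established idea (Chamberlain and Moreira, 2009; Moreira, 2009). It is also classical that the edge of a density can give fast rates for location estimation (Ibragimov and Has'minskii, 1981), with a logarithmic gain when the density vanishes linearly (Woodroofe, 1972). We show that such edges govern a bandit problem whose noise is entirely Gaussian. Our estimator starts from dithered quantization (Schuchman, 1964) and moves between dimensions as in Hadamard's method of descent.

**Linear Contextual Bandits:** Without auxiliary feedback, the minimax regret for finitely many actions and oblivious contexts is $\sqrt{dT}$ up to logarithmic factors (Auer, 2002; Chu et al., 2011; Li et al., 2019). We borrow staged elimination from this literature. We also use elliptical potentials (Abbasi-Yadkori et al., 2011), weighted ridge regression (Kirschner and Krause, 2018), exploration by largest uncertainty (Zanette et al., 2021), and the standard median trick. The regret lower bound uses the usual hypercube construction (Lattimore and Szepesvári, 2020).

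## 2 Problem setting

In round $t$, a context $c_t$ is drawn independently from an unknown distribution $\mathcal D$. A context $c$ is a list of feature vectors $x_{c,1},\dots,x_{c,K}$ in the unit ball of $\mathbb R^d$, where $K\ge2$. The learner selects one of them, denoted by $x_t$. It observes the reward $y_t=x_t^\top\theta^\star+\varepsilon_t$ and the auxiliary feedback $g(x_t)+\varepsilon^w_t\in\mathbb R^q$.

Given $x_t$, the noise $(\varepsilon_t,\varepsilon_t^w)$ is centered and jointly Gaussian. We take the reward variance to be $1$ and assume $\|\theta^\star\|\le1$. The function $g$ and the covariance $\Sigma_{ww}\succ0$ of $\varepsilon_t^w$ are known, so the learner can compute $w_t\doteq\Sigma_{ww}^{-1/2}\varepsilon_t^w$. The multiple correlation coefficient $\rho\in(0,1]$ is known and common to all feature vectors. Equivalently,

$$y_t=x_t^\top\theta^\star+\rho\,u(x_t)^\top w_t+\tau\xi_t,\qquad \tau\doteq\sqrt{1-\rho^2}.\tag{1}$$

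Here $(w_t,\xi_t)\sim N(0,I_{q+1})$ is independent of the past and of $(c_t,x_t)$. The *direction* $u(x)$ is a unit vector in $\mathbb R^q$, and the measurable function $u$ is fixed but unknown. The analysis of Verma et al. (2023) concerns constant $u$.

For a known nonempty open subset $\mathcal U$ of the unit sphere, define the minimax regret

$$\mathfrak R_T^\star(\mathcal U)\doteq\inf_{\text{policies}}\ \sup_{\mathcal D,\theta^\star,u}\ \mathbb E\sum_{t=1}^T\Big(\max_a x_{c_t,a}^\top\theta^\star-x_t^\top\theta^\star\Big),$$

where $u$ takes values in $\mathcal U$. We write $\mathfrak R_T^\star$ when $\mathcal U$ is the whole sphere.

Let $\ell\doteq\lfloor\log_2K\rfloor$. For $\delta,\eta\in[0,1]$, define

$$\varphi_q(\delta)\doteq\begin{cases}\delta^{(5-q)/2}&q\le4,\\ 1/\log(e^2/\delta)&q=5,\\ 1&q\ge6,\end{cases}\qquad \nu_q(\eta)\doteq\varphi_q(\tau)+\begin{cases}\eta^{1/3}&q=4,\\ \varphi_5(\eta)&q=5,\\ 0&\text{otherwise.}\end{cases}$$

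We set $\varphi_5(0)=0$, and $\nu_q(\eta)=\nu_q(1)$ for $\eta>1$. Both $\varphi_q(\delta)$ and $\delta^2/\varphi_q(\delta)$ are nondecreasing, and $\varphi_q\le1$. For $q\ge3$, the function $\varphi_q$ is concave and $\varphi_q(\delta)\ge\delta/2$.

The letter $C$ denotes a positive constant that may change between lines. It is absolute unless stated otherwise.

## 3 Limits of auxiliary feedback

### 3.1 Control variates with unknown directions

Consider one observation $y=\mu+\rho u^\top w+\tau\xi$. A linear hybrid reward $y-\beta^\top w$ has variance $1-2\rho\beta^\top u+\|\beta\|^2$, which is at least $1$ for the worst direction.

The signals still carry information, because $u^\top w$ lies between $-\|w\|$ and $\|w\|$. For a uniformly random direction and $q\ge2$, the density of $u^\top w$ near these endpoints behaves like the distance to the power $(q-3)/2$. Such an edge has finite Fisher information exactly when $q>5$. Our first result quantifies this.

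For a distribution $\Pi$ of directions, let $P_\mu$ be the law of $(w,y)$ when $u\sim\Pi$ is independent of $(w,\xi)$. Write $h^2(\Delta)\doteq\int(\sqrt{dP_\Delta}-\sqrt{dP_0})^2$.

**Lemma 1.** *There is a distribution $\Pi$ on $\mathcal U$ such that*
$$h^2(\Delta)\le\frac{C\Delta^2}{\varphi_q(\max\{|\Delta|,\tau\})}\qquad\text{for }0<|\Delta|\le1.$$
*Here $C$ depends only on $q$ and $\mathcal U$, and it is absolute when $\mathcal U$ is the whole sphere. For the whole sphere and $q\ge6$, we also have*
$$h^2(\Delta)\le\frac{\Delta^2}{4}\Big(1-\frac{2\rho^2}{q-3}\Big)^{-1}.$$

All proofs are in the supplementary material. A Cramér–Rao argument turns Lemma 1 into a limit on variance reduction.

**Theorem 1.** *Suppose a statistic $z(y,w)$ has mean $\mu$ and variance at most $\sigma_z^2$ for every unit vector $u$ and every $\mu$ in some open interval. Then $\sigma_z^2\ge\varphi_q(\tau)/C$. If $q\ge6$, then*
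$$\sigma_z^2\ge1-\frac{2\rho^2}{q-3}.$$

For example, with $23$ signals and perfect correlation, no unbiased hybrid reward can guarantee to remove more than a tenth of the variance.

### 3.2 Linear contextual bandits with unknown directions

The same obstruction applies to all policies, whether or not they use hybrid rewards.

**Theorem 2.** *Let $2\le K\le2^d$ and $T\ge d^2$. Then*
$$\mathfrak R_T^\star(\mathcal U)\ge\frac1C\sqrt{d\ell T\,\nu_q\Big(\frac d{\ell T}\Big)},$$
*where $C$ depends only on $q$ and $\mathcal U$, and is absolute when $\mathcal U$ is the whole sphere.*

The proof lets the direction depend on the length of the feature vector, so that each round almost certainly presents a new direction.

**Remark 1.** Knowing the signs of all coefficients, or knowing every direction to within one degree, can change the constant in Theorem 2 but not the rate.

## 4 Radial hybrid rewards

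### 4.1 Rounding as a control variate

We begin with $q=3$ and $\rho=1$. By Archimedes' theorem on spherical zones, $u^\top w$ is uniform on $[-\|w\|,\|w\|]$ given $\|w\|$, for every fixed $u$. Rounding $y$ to the nearest point of a grid with spacing $2\|w\|$ is therefore unbiased for $\mu$. If the grid passes through a good preliminary estimate of $\mu$, the rounded value usually equals that estimate, so its variance is small.

More generally, let $Q(s)-s$ be bounded, odd and $2$-periodic, up to a null set. Then $Q$ has average $s$ on every interval $[s-1,s+1]$. For $v>0$ and $s=y/\sqrt v$, define

$$B_Q(y,v)\doteq\sqrt v\,Q(s),\qquad A_Q(y,v)\doteq(1-2\partial_v)B_Q(y,v)=\sqrt v\,Q(s)+\frac{sQ'(s)-Q(s)}{\sqrt v},\tag{2}$$

where $A_Q$ is used only for Lipschitz $Q$. With $v=\|w\|^2$, the statistic $B_Q$ is unbiased in dimension three. We will see that $A_Q$ is unbiased in dimension five. Averaging over artificial extra signals handles the dimensions below each of these.

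### 4.2 Auxiliary feedback as radial control variates

Let $\langle s\rangle$ be the distance from $s$ to the nearest odd integer, and let $Q_0(s)$ be the even integer nearest to $s$. For a scale $\delta\in(0,1]$, put $L\doteq\log(1+1/\delta)$ and

$$Q_4(s)\doteq\int_0^s\frac{\mathbf 1\{\langle p\rangle\le\delta\}}{\delta}\,dp,\qquad Q_5(s)\doteq\int_0^s\frac{dp}{L(\delta+\langle p\rangle)}.$$

Both integrands are even and $2$-periodic, with integral $2$ over a period. Hence all three functions have the form required above. Let $\chi_k^2$ denote a chi-squared variable, with $\chi_0^2=0$, and define

$$\psi_\delta(y,v)\doteq\begin{cases}\mathbb E\,B_{Q_0}(y,v+\chi^2_{3-q})&q\le3,\\ \mathbb E\,A_{Q_4}(y,v+\chi_1^2)&q=4,\\ A_{Q_5}(y,v)&q=5,\\ y&q\ge6.\end{cases}$$

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every unit vector $u$, every $\Delta\in\mathbb R$ and every $\delta\in(0,1]$, the variable $\psi=\psi_\delta(\Delta+u^\top w,\|w\|^2)$ satisfies*
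$$\mathbb E\psi=\Delta,\qquad \mathbb E\psi^2\le C_0\,\varphi_q(\delta)\,(1+\Delta^2/\delta^2).$$

**Definition 1 (Radial Hybrid Reward).** The radial hybrid reward with *pilot* $\tilde\mu\in\mathbb R$ and scale $\delta$ is
$$z\doteq\tilde\mu+\rho\,\psi_\delta\big((y-\tilde\mu)/\rho,\ \|w\|^2\big).$$

**Theorem 3.** *For every mean $\mu$, direction $u$, pilot $\tilde\mu$ and scale $\delta\in(0,1]$,*
$$\mathbb Ez=\mu,\qquad \mathbb V(z)\le C_0\,\varphi_q(\delta)\Big(1+\frac{(\tilde\mu-\mu)^2+\tau^2}{\delta^2}\Big).$$

Two features matter. A poor pilot increases the variance but never creates bias, so radial hybrid rewards from different contexts can be pooled by least squares. Also, if $\tau>0$, the choice $\delta=\tau$ gives variance at most $3C_0\varphi_q(\tau)$ for all $\mu$ within $\tau$ of the pilot. By Theorem 1, this is optimal up to a constant.

### 4.3 Linear contextual bandits with radial hybrid rewards

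Better pilots give less noisy hybrid rewards, which in turn give better pilots. Our estimation routine repeats this cycle over blocks of doubling length. It uses the variance bound

$$\bar\nu(r)\doteq3C_0\big(\varphi_q(\tau)+\varphi_{\max\{q,3\}}(r)\big),\qquad r\in[0,1].$$

This function is concave and nondecreasing. It satisfies $\bar\nu(r)\ge r$ and $\bar\nu(r)\ge3C_0\varphi_q(\max\{r,\tau\})$.

---
**Estimate$(\mathcal A,m)$.** The input $\mathcal A$ assigns a nonempty set of actions to each context.

1. Set $V=V_0=I$ and $\hat\theta_0=0$. Write $r_j(c)\doteq\max_{a\in\mathcal A(c)}\|x_{c,a}\|_{V_j^{-1}}$.
2. For $j=1,\dots,m$, play a block of $2^j$ rounds. In each round $t$ of the block:
   - Select the action in $\mathcal A(c_t)$ that maximizes $\|x_{c_t,a}\|_{V^{-1}}$, breaking ties by index.
   - Compute the radial hybrid reward $z_t$ with pilot $x_t^\top\hat\theta_{j-1}$ and scale $\max\{r_{j-1}(c_t),\tau\}$.
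   - Set $\lambda_t=1/\bar\nu(r_{j-1}(c_t))$ and update $V\leftarrow V+\lambda_tx_tx_t^\top$.

   After the block, set $V_j=V$ and $\hat\theta_j=V_j^{-1}\sum_t\lambda_tx_tz_t$, summing over all rounds so far in this call.
3. Return $\hat\theta_m$ and $r_m$.
---

If $r_{j-1}(c_t)=0$, all allowed feature vectors vanish, and we set $\lambda_t=z_t=0$.

**Lemma 3.** *Fix $\mathcal A$ and $m$, and let $\eta_m\doteq d2^{-m}$.*

*(a) Given the contexts of the call, $\mathbb E\big[(x^\top(\hat\theta_m-\theta^\star))^2\big]\le\|x\|^2_{V_m^{-1}}$ for every $x$.*

*(b) For an independent context $c\sim\mathcal D$, we have $\mathbb E\,r_m(c)\le\epsilon_m\doteq C\big(\sqrt{\eta_m\nu_q(\eta_m)}+\eta_m\big)$.*

The bandit algorithm takes medians over several calls and discards actions that look poor. It makes more calls in early epochs, where a wrong elimination is more costly.

---
**Radial-AF.** Let $M$ be the least positive integer with $\ell2^M\ge T$, and let $\mathcal A_1(c)$ contain all actions. For $m=1,\dots,M$, stopping after round $T$:

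1. Set $n_m=\ell+2+2(M-m)$. Call Estimate$(\mathcal A_m,m)$ a total of $k_m=2n_m-1$ times.
2. Let $\hat f_m(c,a)$ be the median of the $k_m$ predictions $x_{c,a}^\top\hat\theta_m$. Let $\bar r_m(c)$ be the mean of the $k_m$ values $r_m(c)$.
3. Set $\mathcal A_{m+1}(c)=\{a\in\mathcal A_m(c):\hat f_m(c,a)\ge\max_{a'\in\mathcal A_m(c)}\hat f_m(c,a')-24\bar r_m(c)\}$.
---

Epoch $M$ alone has at least $T$ rounds, so the policy is defined up to the horizon.

**Theorem 4.** *For all $d,q,T\ge1$, $K\ge2$ and $\rho\in(0,1]$, the expected regret of Radial-AF on every instance of (1) is at most*
$$C\sqrt{d\ell T\,\nu_q\Big(\frac{d\ell}T\Big)}+C\,d\log(2T)\log(KT).$$

Theorems 2 and 4 give Table 1. For fixed $K$, both values of $\nu_q$ are of order $\nu_q(d/T)$. For $q\ge4$ and $T\ge d^2$, the main term is at least of order $d^{2/3}T^{1/3}\ge dT^{1/6}$, so it absorbs the additive term. For $q\notin\{4,5\}$, the function $\nu_q$ is constant, and the main terms also match in their dependence on $K$.

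## 5 Conclusion

The $(1-\rho^2)^{1/2}$ regret reduction extends to context-dependent directions when there is one auxiliary signal, and only then. A weaker polynomial reduction remains up to four signals, a logarithmic one at five, and only a constant one from six onward. Radial hybrid rewards attain each of these rates.

Our algorithm needs $\rho$, $g$ and $\Sigma_{ww}$, and we have not shown that its rates can be kept when these are estimated. The lower bound holds even when they are known. It does use many distinct feature vectors and a direction function with no smoothness, so rates for smooth direction functions remain open.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- G. Chamberlain and M. J. Moreira. Decision theory applied to a linear panel data model. *Econometrica*, 2009.
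- W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- W. Huang, Q. Feng, R. Zhu, and C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
- I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
- W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. Preprint, 2025.
- J. Kirschner and A. Krause. Information directed sampling and bandits with heteroscedastic noise. *COLT*, 2018.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- M. J. Moreira. A maximum likelihood method for the incidental parameter problem. *Annals of Statistics*, 2009.
- B. L. Nelson. Control variate remedies. *Operations Research*, 1990.
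- J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.
- L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 1964.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- A. Verma, Z. Dai, Y. Shu, and B. K. H. Low. Exploiting correlated auxiliary feedback in parameterized bandits. *NeurIPS*, 2023. arXiv:2311.02715.
- A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.
- A. Verma, M. K. Hanawal, and A. Rajkumar. Stochastic multi-armed bandits with limited control variates. arXiv:2603.02100, 2026.
- M. Woodroofe. Maximum likelihood estimation of a translation parameter of a truncated distribution. *Annals of Mathematical Statistics*, 1972.
- A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

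## A Supplementary material

### A.1 Proofs for auxiliary feedback and hybrid rewards

We use the following standard properties of the Hellinger distance.

**Fact 1.** The Hellinger distance is a metric, bounds total variation from above, and cannot increase under a common randomized map. Its square is at most $2$ and is subadditive over independent coordinates.

**Fact 2.** Suppose $\sqrt{p(y\mid w)}$ is locally absolutely continuous in $y$, and let $J=\mathbb E_w\int(\partial_yp)^2/p\,dy$. Shifting $y$ by $\Delta$ gives squared Hellinger distance at most $J\Delta^2/4$. This follows by writing the increment of $\sqrt p$ as an integral and applying Cauchy–Schwarz.

#### Proof of Lemma 1

Constants in Steps 1 to 3 may depend on $q$ and $\mathcal U$.

*Step 1: revealing the direction.* For any $\Pi$, revealing $u$ gives $h^2(\Delta)\le\min\{2,\Delta^2/(4\tau^2)\}$. This proves the first bound when $q=1$ or $\rho\le1/2$. In Steps 2 and 3, assume $q\ge2$ and $\rho>1/2$.

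*Step 2: no residual noise.* Let $\Pi$ have density $\gamma^2$ with respect to the uniform distribution, where $\gamma\ge0$ is Lipschitz and supported in $\mathcal U$. For the whole sphere, take $\gamma=1$. Let $h_0$ be the function $h$ for the observation $(w,\Delta+u^\top w)$, and put $\alpha=(q-1)/2$.

Condition on $w=Rn$, where $R=\|w\|$. A uniform direction can be written as $sn+\sqrt{1-s^2}\,u'$. Here $s$ has density proportional to $(1-s^2)^{\alpha-1}$, and $u'$ is independent and uniform on the unit sphere of $n^\perp$. Under $\Pi$, the square root of the density of $u^\top n$ is therefore

$$F(s)=C_q(1-s^2)^{(\alpha-1)/2}\,\big\|\gamma(sn+\sqrt{1-s^2}\,u')\big\|_{L^2(du')},\qquad |s|<1,$$

and $F=0$ elsewhere. The last factor is bounded. By Minkowski's inequality, it is locally Lipschitz with derivative at most $C(1-s^2)^{-1/2}$ in absolute value. Thus, uniformly in $n$ and almost everywhere on $(-1,1)$,

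$$F(s)\le C\langle s\rangle^{(\alpha-1)/2},\qquad |F'(s)|\le C\langle s\rangle^{(\alpha-3)/2}.$$

Let $0<t\le1/4$. If $|s|\le1-2t$, then $\langle\cdot\rangle$ stays within a factor of two of $\langle s\rangle$ on $[s,s+t]$, and we use the bound on $F'$. Otherwise, both $|s|$ and $|s+t|$ exceed $1-3t$, and we use the bound on $F$. This gives

$$\int\big(F(s+t)-F(s)\big)^2ds\le Ct^2\int_{2t}^1x^{\alpha-3}dx+Ct^\alpha.$$

The left side never exceeds $2$. For all $t>0$, it is therefore at most $Ct^\alpha$ if $q\le4$, at most $Ct^2(1+\log_+(1/t))$ if $q=5$, and at most $Ct^2$ if $q\ge6$.

Take $t=|\Delta|/R$ and average over $w$. We have $\mathbb ER^{-\alpha}<\infty$, and $\mathbb E[R^{-2}(1+\log_+R)]<\infty$ for $q\ge5$. Hence $h_0^2(\Delta)\le C\Delta^2/\varphi_q(|\Delta|)$ for $0<|\Delta|\le1$. Splitting an arbitrary shift into $\lceil|\Delta|/\delta\rceil$ equal parts and using the triangle inequality yields

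$$h_0^2(\Delta)\le\frac{C(\delta^2+\Delta^2)}{\varphi_q(\delta)}\qquad\text{for all }\Delta\in\mathbb R,\ \delta\in(0,1].\tag{3}$$

*Step 3: residual noise.* If $|\Delta|\ge\tau$, use $h(\Delta)\le h_0(\Delta/\rho)$ and (3) with $\delta=|\Delta|$.

Now let $|\Delta|<\tau$. Let $p$ be the density of $\rho u^\top w$ given $w$, and write $p_\pm=p(y\pm\tau\xi)$. The density of the full noise given $w$ is $\bar p(y)=\mathbb E_\xi p_+=\mathbb E_\xi p_-$. Differentiating the Gaussian kernel gives $\bar p'(y)=\mathbb E_\xi[\xi(p_+-p_-)]/(2\tau)$. Since $\mathbb E_\xi(\sqrt{p_+}+\sqrt{p_-})^2\le4\bar p(y)$, Cauchy–Schwarz gives

$$\frac{\bar p'(y)^2}{\bar p(y)}\le\frac1{\tau^2}\,\mathbb E_\xi\big[\xi^2(\sqrt{p_+}-\sqrt{p_-})^2\big].$$

Integrate over $y$ and $w$, and apply (3) with $\delta=\tau$. We obtain
$$J\le\tau^{-2}\,\mathbb E[\xi^2h_0^2(2\tau\xi/\rho)]\le C/\varphi_q(\tau).$$
Fact 2 completes the first bound.

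*Step 4: the whole sphere with $q\ge6$.* Let $\Pi$ be uniform. Given $w$, the variable $\varepsilon=u^\top w$ has density proportional to $(R^2-\varepsilon^2)_+^{(q-3)/2}$, whose square root is absolutely continuous. Its score is $-(q-3)\varepsilon/S$, where $S=R^2-\varepsilon^2$. Unconditionally, $\varepsilon\sim N(0,1)$ and $S\sim\chi^2_{q-1}$ are independent. The Fisher information is thus

$$J_0=(q-3)^2\,\mathbb ES^{-2}=\frac{q-3}{q-5}.$$

If $\tau=0$, Fact 2 gives the claim. Otherwise, as in Stam (1959), assign a fraction $a$ of the shift to $\rho\varepsilon$ and the rest to $\tau\xi$. Facts 1 and 2 give

$$h^2(\Delta)\le\frac{\Delta^2}4\min_a\Big(\frac{a^2J_0}{\rho^2}+\frac{(1-a)^2}{\tau^2}\Big)=\frac{\Delta^2}{4(\rho^2/J_0+\tau^2)}.$$

Finally, $\rho^2/J_0+\tau^2=1-2\rho^2/(q-3)\ge1/3$. This also shows that the constant for the whole sphere does not depend on $q$. ∎

#### Proof of Theorem 1

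The assumptions on the mean and variance remain true after averaging over $u\sim\Pi$. For $\mu$ in the interval and small $\Delta>0$, Cauchy–Schwarz gives

$$\Delta=\int\Big(z-\mu-\frac\Delta2\Big)(dP_{\mu+\Delta}-dP_\mu)\le2h(\Delta)\sqrt{\sigma_z^2+\Delta^2/4}.$$

Apply Lemma 1 and let $\Delta\to0$. ∎

#### Proof of Lemma 2

The case $q\ge6$ is immediate. Otherwise, write $\varepsilon=u^\top w$, $y=\Delta+\varepsilon$ and $R^2=\|w\|^2=\varepsilon^2+S$. Then $\varepsilon\sim N(0,1)$ and $S\sim\chi^2_{q-1}$ are independent. We bound the second moment first. Each bound takes absolute values inside the average defining $\psi_\delta$, which also justifies the later uses of Fubini's theorem.

*Second moment for $q\le3$.* We have $|B_{Q_0}(y,v)|\le2|y|\mathbf 1\{v\le y^2\}$. Put $b=|\Delta^2+2\Delta\varepsilon|$, so that $y^2-R^2\le b-S$. For $k\in\{0,1,2\}$, we have $\mathbb P(\chi^2_k\le b\mid b)\le\min\{1,b\}^{k/2}$. Therefore

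$$|\psi|\le2|y|\min\{1,b\}^{(3-q)/2}\,\mathbf 1\{S\le b\},\qquad \mathbb E\psi^2\le4\,\mathbb E\big[y^2\min\{1,b\}^{(5-q)/2}\big].$$

The last expression is at most $C|\Delta|^{(5-q)/2}$ if $|\Delta|\le1$, and at most $8\Delta^2$ otherwise. Both are at most $C\delta^{(5-q)/2}(1+\Delta^2/\delta^2)$.

*Preparation for $q\in\{4,5\}$.* The variable $U=\varepsilon/R$ is independent of $R$ and has density proportional to $(1-U^2)^{(q-3)/2}$ on $[-1,1]$. Put $s=y/R=U+\Delta/R$ and $t=|\Delta|/R$, so that $|s|\le1+t$.

Both $Q_4$ and $Q_5$ are convex on $[0,1]$, with $Q(0)=0$ and $Q(1)=1$. Together with the periodicity of $Q(p)-p$, this gives $|Q(p)|\le2|p|$ for all $p$. Convexity also gives $|Q(p)|\le Q'(p)$ for $|p|\le1$.

*Second moment for $q=4$.* By (2),

$$|A_{Q_4}(y,v)|\le2|y|+\frac{|y|}v\Big(2+Q_4'(y/\sqrt v)\Big),$$

and $A_{Q_4}(y,v)=0$ when $|y|/\sqrt v<1-\delta$. In particular, $\psi=0$ when $|s|<1-\delta$.

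Take $v=R^2+N^2$ with $N\sim N(0,1)$. The density of $|N|$ is at most $1$. For an even function $H\ge0$, the substitution $p=|y|/\sqrt v$ gives

$$\mathbb E_N\Big[\frac{|y|}vH(y/\sqrt v)\Big]\le|s|\int_0^{|s|}\frac{H(p)\,dp}{\sqrt{s^2-p^2}}.$$

For $H=1$, the right side is $\pi|s|/2$. For $H=Q_4'$, it is at most $|s|^{1/2}\int_0^{|s|}Q_4'(p)(|s|-p)^{-1/2}dp$.

Divide this last integral into windows of length $2$, starting from $|s|$ and moving down. In each window, $Q_4'$ equals $1/\delta$ on a set of measure at most $2\delta$ and vanishes elsewhere. The first window contributes at most $\delta^{-1}\int_0^{2\delta}x^{-1/2}dx\le3\delta^{-1/2}$. The window at distance $2j$ contributes at most $2(2j)^{-1/2}$, and these terms sum to at most $C|s|^{1/2}$. Altogether,

$$|\psi|\le C(R+\delta^{-1/2})(1+t)\,\mathbf 1\{|s|\ge1-\delta\}.$$

The density of $U$ gives $\mathbb P(|s|\ge1-\delta\mid R)\le C\min\{1,\delta+t\}^{3/2}$. Considering $t\le1$ and $t>1$ separately shows that $(1+t)^2\min\{1,\delta+t\}^{3/2}\le C\delta^{3/2}(1+t^2/\delta^2)$. Hence

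$$\mathbb E[\psi^2\mid R]\le C(R^2+1)\,\delta^{1/2}\Big(1+\frac{\Delta^2}{R^2\delta^2}\Big).$$

The claim follows because $\mathbb ER^{-2}<\infty$ in dimension four.

*Second moment for $q=5$.* By (2) and the two bounds on $|Q|$,

$$|\psi|\le C(R+R^{-1})(1+t)\big(Q_5'(s)+\mathbf 1\{|s|>1\}\big).$$

Put $t_1=\min\{1,t\}$. The density of $U$ is $\frac34(1-U^2)\le\frac32\langle U\rangle$, and $\langle\cdot\rangle$ is $1$-Lipschitz and at most $1$. Given $R$, the density of $s$ at $p$ is therefore at most $\frac32(\langle p\rangle+t_1)$, and it is supported on an interval of length $2$. Consequently,

$$\mathbb E[Q_5'(s)^2\mid R]\le\frac3{L^2}\int_0^1\frac{x+t_1}{(\delta+x)^2}\,dx\le\frac3{L^2}\Big(L+\frac{t_1}\delta\Big).$$

Also, $\mathbb P(|s|>1\mid R)\le Ct_1\le Ct_1/(L\delta)$, because $L\delta\le1$. Using $L\ge\log2$ and $(1+t)^2(1+t_1/\delta)\le8(1+t^2/\delta^2)$, we obtain

$$\mathbb E[\psi^2\mid R]\le\frac CL(R^2+R^{-2})\Big(1+\frac{\Delta^2}{R^2\delta^2}\Big).$$

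The claim follows because $\mathbb ER^{-4}<\infty$ in dimension five and $1/L\le4\varphi_5(\delta)$.

*Unbiasedness.* Let $v_3=\varepsilon^2+\chi_2^2$, with independent summands. Given $v_3$, the variable $\varepsilon$ is uniform on $[-\sqrt{v_3},\sqrt{v_3}]$. The averaging property of $Q$ gives

$$\mathbb E\,B_Q(\Delta+\varepsilon,v_3)=\Delta.\tag{4}$$

For $q\le3$, the pair $(\varepsilon,R^2+\chi^2_{3-q})$ has the law of $(\varepsilon,v_3)$, so (4) is the claim.

For $q\in\{4,5\}$, we similarly have $\mathbb E\psi=\mathbb EA_Q(\Delta+\varepsilon,v_3+X)$, where $X\sim\chi_2^2$ is independent and has density $\frac12e^{-x/2}$. For fixed $y$, the function $B_Q(y,\cdot)$ is bounded and locally Lipschitz on $(0,\infty)$. Thus

$$\mathbb E_XA_Q(y,v+X)=-\int_0^\infty\frac d{dx}\Big[B_Q(y,v+x)e^{-x/2}\Big]dx=B_Q(y,v).$$

Combining this with (4) finishes the proof. ∎

#### Proof of Theorem 3

Condition on $\xi$ and apply Lemma 2 with $\Delta=(\mu-\tilde\mu+\tau\xi)/\rho$. This gives $\mathbb E[z\mid\xi]=\mu+\tau\xi$, so $\mathbb Ez=\mu$. It also gives

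$$\mathbb V(z)\le\mathbb E(z-\tilde\mu)^2\le C_0\varphi_q(\delta)\Big(\rho^2+\frac{(\mu-\tilde\mu)^2+\tau^2}{\delta^2}\Big).\qquad∎$$

### A.2 Proofs for the regret bounds

#### Proof of Theorem 2

Put $\eta=d/(\ell T)$ and $\nu=\nu_q(\eta)\le2$. We may assume $\nu>0$. Let $\Delta=\kappa\sqrt{\eta\nu}$, where $\kappa\in(0,1/4]$ is chosen next.

*Choice of scale.* We claim that $\varphi_q(\max\{2\Delta,\tau\})\ge\kappa\nu/2$. This is immediate for $q\notin\{4,5\}$. For $q=4$, we have $2\Delta\ge\kappa\eta^{2/3}$, so $\varphi_4(2\Delta)\ge\kappa\eta^{1/3}$. For $q=5$, we have $\nu\ge\eta/2$ and thus $2\Delta\ge\kappa\eta$, so concavity gives $\varphi_5(2\Delta)\ge\kappa\varphi_5(\eta)$. In both cases, averaging with $\varphi_q(\tau)$ proves the claim.

By Lemma 1, for $\kappa$ small enough in terms of the constant in that lemma,

$$h_*^2\doteq\sup_{|\Delta'|\le2\Delta}h^2(\Delta')\le C\kappa\eta\le\eta/8.\tag{5}$$

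*Instances.* Form $B=\lfloor d/\ell\rfloor\ge d/(2\ell)$ disjoint groups of $\ell$ coordinates. To draw a context, choose a group uniformly and, independently, a length $\omega$ uniformly from an $N$-point subset of $[1/2,1]$. The feature vectors are

$$\frac{\omega}{\sqrt\ell}\sum_{i\in\text{group}}a_ie_i,\qquad a\in\{-1,1\}^\ell,$$

with repetitions if $K>2^\ell$. Let $\theta^\star=\Delta\sqrt\ell\sum_i\zeta_ie_i$, where the $B\ell$ signs $\zeta_i$ are independent and uniform. Then $\|\theta^\star\|^2\le d\ell\Delta^2=\kappa^2\nu d^2/T\le1$. Finally, draw an independent direction from $\Pi$ for each of the $N$ lengths, and let $u(x)$ be the direction assigned to $\|x\|$. Every realization is an instance of (1).

With probability at least $1-T^2/N$, no length occurs twice. On this event, the interaction can be coupled exactly with a model that draws a fresh direction from $\Pi$ in every round. The expected regrets in the two models differ by at most $2T^3/N$. Since $N$ is arbitrary, it suffices to bound the regret in the fresh-direction model uniformly in $N$.

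*Testing one sign.* Fix a policy and two sign vectors that differ only at coordinate $i$. Their observation laws differ only when the context selects the group of $i$. This has probability $1/B$, and the reward is then shifted by at most $2\Delta$. Given any history, the Hellinger affinity $\int\sqrt{dP\,dP'}$ of the next round is therefore at least $1-h_*^2/(2B)$.

Integrating out the rounds from last to first, the affinity of any history of length at most $T$ is at least $1-Th_*^2/(2B)$. By (5), the squared Hellinger distance is at most $Th_*^2/B\le1/4$. The total variation distance is thus at most $1/2$.

The current context is independent of the history. Given that it selects the group of $i$, the policy therefore chooses $a_i\ne\zeta_i$ with probability at least $1/4$, averaged over the signs. Each wrong sign costs $2\omega\Delta\ge\Delta$. Summing over rounds and coordinates, the expected regret is at least

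$$T\cdot B\ell\cdot\frac1B\cdot\frac\Delta4=\frac\kappa4\sqrt{d\ell T\nu}.\qquad∎$$

#### Proof of Lemma 3

*(a)* Condition on the contexts of the call. All actions, weights, scales and matrices are then deterministic. We prove the bound for $\hat\theta_j$ by induction on $j$. For $j=0$, it follows from $\|\theta^\star\|\le1$.

By Theorem 3, the errors $z_t-x_t^\top\theta^\star$ are martingale differences. For a round in block $j$, the induction hypothesis bounds the mean squared error of the pilot by $r_{j-1}(c_t)^2$. Theorem 3 then gives

$$\mathbb E(z_t-x_t^\top\theta^\star)^2\le3C_0\varphi_q(\max\{r_{j-1}(c_t),\tau\})\le1/\lambda_t.$$

Since $\hat\theta_j-\theta^\star=V_j^{-1}\big(\sum_t\lambda_tx_t(z_t-x_t^\top\theta^\star)-\theta^\star\big)$, orthogonality of martingale differences yields

$$\mathbb E\big(x^\top(\hat\theta_j-\theta^\star)\big)^2\le x^\top V_j^{-1}\Big(\sum_t\lambda_tx_tx_t^\top+I\Big)V_j^{-1}x=\|x\|_{V_j^{-1}}^2.$$

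*(b)* Let $G(r)=r^2/\bar\nu(r)$, reading $0/0$ as $0$. Then $G(r)\le r\le1$. Abbreviate $r_j=r_j(c)$, and put $b_j=2^j\,\mathbb EG(r_j)/d$.

In block $j$, let $V^{(t)}$ be the matrix before round $t$. We have $\lambda_t\|x_t\|^2_{(V^{(t)})^{-1}}\le G(r_{j-1}(c_t))\le1$. The rank-one determinant identity, the bound $x\le2\log(1+x)$ on $[0,1]$, and the AM–GM inequality for eigenvalues give

$$\sum_{t\in\text{block }j}\lambda_t\|x_t\|^2_{(V^{(t)})^{-1}}\le2\log\frac{\det V_j}{\det V_{j-1}}\le2d\log\Big(1+\frac1d\sum_{t\in\text{block }j}G(r_{j-1}(c_t))\Big).$$

The context $c_t$ is independent of $(V_{j-1},V^{(t)})$, so we may replace it by $c$ in the expectation of each summand. The action maximizes the norm, and $V^{(t)}\preceq V_j$. Hence each summand on the left has expectation at least $\mathbb E[r_j^2/\bar\nu(r_{j-1})]$. Jensen's inequality now gives

$$2^j\,\mathbb E\frac{r_j^2}{\bar\nu(r_{j-1})}\le2d\log(1+2b_{j-1}).\tag{6}$$

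If $r_j\ge r_{j-1}/4$, concavity gives $\bar\nu(r_j)\ge\bar\nu(r_{j-1})/4$. Otherwise $G(r_j)\le G(r_{j-1})/4$, because $r/\bar\nu(r)$ is nondecreasing. In both cases,

$$G(r_j)\le\frac{4r_j^2}{\bar\nu(r_{j-1})}+\frac{G(r_{j-1})}4.$$

With (6), this gives $b_j\le8\log(1+2b_{j-1})+b_{j-1}/2$. Since $b_0\le1$ and $8\log201<50$, we have $b_j\le100$ for all $j$.

Put $r=\mathbb Er_m$. Cauchy–Schwarz and concavity give

$$r^2\le\mathbb EG(r_m)\,\mathbb E\bar\nu(r_m)\le100\,\eta_m\bar\nu(r).$$

We may assume $\eta_m\le1$, since $r\le1$. Either $r^2\le C\eta_m\varphi_q(\tau)$, which proves the claim, or $r^2\le C\eta_m\varphi_{\max\{q,3\}}(r)$. In the second case:

- If $q\le3$, then $r\le C\eta_m$.
- If $q=4$, then $r\le C\eta_m^{2/3}$.
- If $q\ge6$, then $r\le C\sqrt{\eta_m}$.
- If $q=5$, then first $r\le C\sqrt{\eta_m}$. Concavity gives $\varphi_5(r)\le C\varphi_5(\sqrt{\eta_m})\le2C\varphi_5(\eta_m)$, so $r^2\le C\eta_m\varphi_5(\eta_m)$.

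Each of these implies the claim. ∎

#### Proof of Theorem 4

For the analysis, let all $M$ epochs run to completion. For an independent context $c$, define

$$Z_m=\max_{a\in\mathcal A_m(c)}\big|\hat f_m(c,a)-x_{c,a}^\top\theta^\star\big|,\qquad F_m=\max_{a\in\mathcal A_m(c)}x_{c,a}^\top\theta^\star,$$

and abbreviate $\bar r_m=\bar r_m(c)$. Lemma 3(b) gives $\mathbb E\bar r_m\le\epsilon_m$.

*Accuracy of the medians.* Condition on $c$, the earlier epochs, and all contexts of epoch $m$. The $k_m$ calls are then independent, and $\bar r_m$ is fixed. If $\bar r_m=0$, then $Z_m=0$.

Otherwise, fix $a\in\mathcal A_m(c)$ and $s>0$. Let $p_i$ be the probability that the prediction of call $i$ has error greater than $s\bar r_m$. Lemma 3(a) bounds the mean absolute error of each call by its value of $r_m(c)$. Markov's inequality therefore gives $\sum_ip_i\le k_m/s$.

The median can have such an error only if at least $n_m$ calls do. This has probability at most

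$$\frac{(\sum_ip_i)^{n_m}}{n_m!}\le\Big(\frac{ek_m}{n_ms}\Big)^{n_m}\le(6/s)^{n_m}.$$

Take a union bound over the $K<2^{\ell+1}$ actions, integrate over $s\ge12$, and remove the conditioning. Since $n_m\ge3$,

$$\mathbb E(Z_m-12\bar r_m)_+\le\frac{12K2^{-n_m}}{n_m-1}\,\epsilon_m\le3\cdot4^{-(M-m)}\epsilon_m.\tag{7}$$

In particular, $\mathbb EZ_m\le15\epsilon_m$.

*Cost of elimination.* Every action in $\mathcal A_{m+1}(c)$ has mean at least $F_m-24\bar r_m-2Z_m$. If a best action in $\mathcal A_m(c)$ is discarded, then the surviving maximizer of $\hat f_m$ has mean at least $F_m+24\bar r_m-2Z_m$. Thus $F_m-F_{m+1}\le2(Z_m-12\bar r_m)_+$.

By (7), a round of epoch $m+1$ has expected regret at most

$$54\,\epsilon_m+6\sum_{j<m}4^{-(M-j)}\epsilon_j.$$

*Summation.* Epoch $1$ has $2k_1$ rounds, each with regret at most $2$. Epoch $m+1$ has at most $k_{m+1}2^{m+2}$ rounds. Also, $T4^{-(M-m)}\le\ell2^m$. The expected regret in the first $T$ rounds is therefore at most

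$$4k_1+C\sum_{m=1}^{M-1}(\ell+M-m)\,2^m\epsilon_m.\tag{8}$$

If $M=1$, this proves the theorem. Otherwise, $T/\ell\le2^M<2T/\ell$. Put $i=M-m$ and $\eta=d\ell/T$, so that $\eta_m\le2^i\eta$. The definition of $\nu_q$ gives $\nu_q(2^i\eta)\le C2^{i/3}\nu_q(\eta)$. Hence

$$2^m\epsilon_m\le C\,2^{-i/3}\sqrt{dT\nu_q(\eta)/\ell}+Cd.$$

Since $\sum_{i\ge1}(\ell+i)2^{-i/3}\le C\ell$, the expression (8) is at most

$$C\sqrt{d\ell T\,\nu_q(\eta)}+C\,dM(\ell+M).$$

The bound $M\le1+\log_2T$ completes the proof. ∎
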